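\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Prop}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\pf}{\noindent{\it Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}
\title{Exponential Random Energy Model:\\
The Free Energy from One Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Jana's almost sure formula for the free energy
of the Random Energy Model with i.i.d.\ double exponential energies, and
of its extension to his exponential type environments of order
$\alpha\ge1$. Each Boltzmann weight is capped at the level with which the
partition function is being compared. One variance bound then gives both
the upper and the lower estimate, at every temperature. It also gives the
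uniform limit of the Gibbs marginals above the critical temperature.
Below that temperature, in the double exponential case, the
Poisson-Dirichlet limit is recovered by dominated convergence.
\end{abstract}

\section{Introduction}

Jana$^{\cite{J}}$ showed that the Random Energy Model$^{\cite{D}}$ (REM)
with double exponential energies has limiting free energy
$\max(1,\beta)\log2$, almost surely. His proof, after Dorlas and
Wedagedera$^{\cite{DW}}$, counts the energies in each interval, assembles
the counts into a large deviation principle and applies Varadhan's lemma.
Jana and Rao$^{\cite{JR}}$ give a general form of this argument. The
shortest alternative known to us adapts the standard Gaussian
arguments$^{\cite{B,T}}$. It needs three separate estimates: a fractional
moment for the upper bound, a count of typical energies for the lower
bound when $\beta\le1$, and the ground state for the lower bound when
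$\beta>1$.

Here one estimate replaces all of these. Capping the weights at $t$ does
not change whether their sum reaches $t$. After division by $t$, the
capped sum has variance at most its mean, so it is enough to compute that
mean, which is a single integral. The upper and lower bounds come
together, and the two phases differ only in the value of the integral.

The tools are classical. The variance bound is the one normally applied to
counts of energies$^{\cite{J,K}}$. Truncated second moments, with the
truncation chosen to leave the partition function essentially unchanged,
are standard for the REM$^{\cite{B,BK,J}}$. The function $\min(y,1)$ is
familiar from the convergence criterion for series of independent
nonnegative variables$^{\cite{Ka}}$, and it is a piecewise linear analogue
of the function $1-e^{-y}$ arising from the Laplace transform of the
partition function$^{\cite{D}}$. Our contribution is to put the cap at the
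level being tested, so that the equivalence (\ref{cap}) below is exact and
no truncation error has to be estimated.

Section 2 proves the free energy formula (Theorem 2.2 and Remark 2.1
of~\cite{J}). Section 3 and the Appendix reprove the other three theorems
of~\cite{J}, none of which is used in Section 2.

\section{Free energy}

For each $N$, let $H_N(\sigma)$, $\sigma\in\Sigma_N=\{-1,1\}^N$, be
i.i.d.\ random variables. Nothing is assumed about their joint law for
different $N$. For $\beta>0$ and $t>0$ put
\[
Y_\sigma=e^{-\beta H_N(\sigma)},\qquad
Z_N(\beta)=\sum_\sigma Y_\sigma,\qquad
T_N=\sum_\sigma\min(Y_\sigma/t,\,1).
\]
Then
\begin{equation}\label{cap}
Z_N(\beta)\ge t\quad\Longleftrightarrow\quad T_N\ge1 .
\end{equation}
Indeed, both sides hold if some $Y_\sigma\ge t$, and otherwise
$T_N=Z_N(\beta)/t$.

\begin{Prop}\label{var}
For each $N$ let $T_N$ be any finite sum of independent $[0,1]$-valued
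random variables, with mean $m_N=e^{N\rho+o(N)}$. Almost surely,
$T_N\to0$ if $\rho<0$, and $T_N/m_N\to1$ if $\rho>0$.
\end{Prop}

\pf A $[0,1]$-valued variable has variance at most its mean, so
$\E(T_N-m_N)^2\le m_N$. Hence $\sum_N (T_N-m_N)^2/(N^2m_N)$ has finite
expectation, and its terms tend to zero almost surely. That is,
$T_N=m_N+o(N\sqrt{m_N})$, which gives both claims.\done

\begin{theorem}\label{main}
Let $H_N(\sigma)$ have density $\frac12e^{-|x|}$. Almost surely, for every
$\beta>0$,
\[
\lim_{N\to\infty}\frac1N\log Z_N(\beta)=\max(1,\beta)\log2 .
\]
\end{theorem}

\pf Fix $\beta$ and put $\gamma=\max(1,\beta)$. Since
$\Pb(Y_\sigma>y)=\frac12y^{-1/\beta}$ for $y\ge1$,
\[
\E\min(Y_\sigma/t,1)=\frac1t\int_0^t\Pb(Y_\sigma>y)\,dy
=t^{-1/\gamma+o(1)}\qquad(t\to\infty).
\]
Taking $t=e^{aN}$ with $a>0$, Proposition \ref{var} applies to $T_N$ with
$\rho=\log2-a/\gamma$. By (\ref{cap}), almost surely for all large $N$,
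we have $Z_N(\beta)\ge e^{aN}$ if $a<\gamma\log2$, and
$Z_N(\beta)<e^{aN}$ if $a>\gamma\log2$. Letting $a$ run through the
positive rationals gives the limit.

The null set for rational $\beta$ serves for all $\beta$, because
$Z_N(\beta)^{1/\beta}$ is non-increasing in $\beta$ and the limit is
continuous.\done

This completes the proof of the main theorem. For the exponential type
family, only the computation of the mean changes. Fix $\alpha\ge1$. In the
{\em environment of order $\alpha$}, $H_N(\sigma)$ has density
proportional to $\exp(-|x|^\alpha/(\alpha N^{\alpha-1}))$. Thus $\alpha=1$
is the double exponential case and $\alpha=2$ is the Gaussian case. Put
\[
s(x)=\log2-\frac{|x|^\alpha}{\alpha},\qquad
x_*=(\alpha\log2)^{1/\alpha},\qquad \beta_c=x_*^{\alpha-1},
\]
so that $s(x)>0$ exactly when $|x|<x_*$. The variable
$X_\sigma=-H_N(\sigma)/N$ has density $c_N2^{-N}e^{Ns(x)}$, where
$c_N=c_1N^{1/\alpha}$. For a nonempty open set $\Delta\subset\R$ and a
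continuous function $g\le s$, we have
\begin{equation}\label{lap}
\lim_{N\to\infty}\frac1N\log\Big(c_N\int_\Delta e^{Ng(x)}dx\Big)
=\sup_\Delta g .
\end{equation}
To see this, bound the integral above by
$e^{(N-1)\sup_\Delta g}\int e^{s}$, and below by restricting it to an
interval on which $g>\sup_\Delta g-\epsilon$.

\begin{theorem}\label{family}
In the environment of order $\alpha\ge1$, almost surely, for every
$\beta>0$,
\[
\lim_{N\to\infty}\frac1N\log Z_N(\beta)
=f(\beta):=\max_{|x|\le x_*}\{\beta x+s(x)\}.
\]
For $\alpha>1$, this equals
$\log2+\frac{\alpha-1}{\alpha}\beta^{\alpha/(\alpha-1)}$ when
$\beta\le\beta_c$, and $\beta x_*$ when $\beta\ge\beta_c$.
\end{theorem}

\pf With $t=e^{aN}$ we have $Y_\sigma/t=e^{N(\beta X_\sigma-a)}$, so
\[
\E T_N=c_N\int_{\R} e^{Ng(x)}dx,\qquad
g(x)=\min\{\beta x+s(x)-a,\ s(x)\}.
\]
By (\ref{lap}), Proposition \ref{var} applies with $\rho=\max g$. The
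maximum is attained, since $g\le s$.

If $a<f(\beta)$, both entries of the minimum are positive at some point
of $(-x_*,x_*)$, so $\rho>0$. If $a>f(\beta)$, the first entry is negative
on $[-x_*,x_*]$ and the second is negative elsewhere, so $\rho<0$. Now
conclude from (\ref{cap}) as in Theorem \ref{main}. For $\alpha>1$, the
maximum defining $f$ is attained at
$x=\min(\beta^{1/(\alpha-1)},x_*)$, which gives the explicit
formula.\done

\noindent{\bf Remark 2.1} Independence entered only through the addition
of variances. Both theorems therefore hold for pairwise independent
energies with the same marginals.

\section{Gibbs' Distribution}

Write $G_N(\sigma)=Y_\sigma/Z_N(\beta)$. When $\beta<\beta_c$, the cap can
be placed above every weight and still exponentially below their sum.
This gives Theorem 3.1 of~\cite{J} ($\alpha=1$, $\beta_c=1$) and the
proposition in its appendix ($\alpha=2$) by a single argument, valid for
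all $\alpha\ge1$.

\begin{theorem}\label{high}
In the environment of order $\alpha\ge1$, fix $0<\beta<\beta_c$. Almost
surely, for every $K\ge1$ and $\tau\in\{-1,1\}^K$,
\[
G_N\{\sigma:(\sigma_1,\dots,\sigma_K)=\tau\}\longrightarrow2^{-K}.
\]
\end{theorem}

\pf At $x_*$, the function $\beta x+s(x)$ has value $\beta x_*$ and
derivative $\beta-\beta_c<0$. So we can choose $a$ with
$\beta x_*<a<f(\beta)$. Let $t=e^{aN}$. By (\ref{lap}), the number of
$\sigma$ with $Y_\sigma>t$, that is, with $X_\sigma>a/\beta$, has mean
$e^{Ns(a/\beta)+o(N)}$. Since $s(a/\beta)<0$, Proposition \ref{var} shows
that this integer is almost surely zero for large $N$.

From then on the probability in the theorem equals $T_N^\tau/T_N$, where
$T_N^\tau$ is the part of $T_N$ indexed by the $\sigma$ that begin with
$\tau$. We have $\E T_N^\tau=2^{-K}\E T_N$, and $\E T_N$ grows
exponentially because $a<f(\beta)$. Apply Proposition \ref{var} to
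numerator and denominator. There are only countably many $\tau$.\done

For $0<\theta<1$, take the points of a Poisson process on $(0,\infty)$ with
intensity $x^{-\theta-1}dx$, list them in decreasing order and divide by
their sum. The resulting law is the Poisson-Dirichlet
distribution$^{\cite{PY}}$ $PD(\theta,0)$. The next statement is Theorem
3.2 of~\cite{J}. The method we use for it is that of LePage, Woodroofe and
Zinn$^{\cite{LWZ}}$ for heavy tailed sums, which represents order
statistics by Poisson arrival times. Kratz and Picco$^{\cite{KP}}$ used
that representation for the Gaussian REM. For double exponential energies
it is especially short, because the leading terms are exactly equal to
their limits.

\begin{theorem}\label{low}
Let $H_N(\sigma)$ have density $\frac12e^{-|x|}$ and let $\beta>1$. The
numbers $G_N(\sigma)$, listed in decreasing order and followed by zeros,
converge in law in $\ell^1$ to $PD(1/\beta,0)$.
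\end{theorem}

\pf Let $n=2^N$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a
rate one Poisson process on $(0,\infty)$. The density of
$(\Gamma_1,\dots,\Gamma_{n+1})$ is $e^{-x_{n+1}}$ on
$\{0<x_1<\dots<x_{n+1}\}$. Hence $(\Gamma_k/\Gamma_{n+1})_{k\le n}$ has the
law of an ordered sample of $n$ uniform variables on $(0,1)$.

Inverting the distribution function of $H_N(\sigma)$ gives
$e^{-H_N(\sigma)}=\psi(U_\sigma)$, where the $U_\sigma$ are i.i.d.\
uniform and
\[
\psi(u)=\frac1{2u}\quad(u\le\tfrac12),\qquad
\psi(u)=2(1-u)\quad(u\ge\tfrac12).
\]
This function is decreasing, and $\psi(u)\le1/(2u)$ on $(0,1)$. So the
ordered Gibbs weights have the law of $y_N/\|y_N\|_1$, where
\[
y_{N,k}=\Big[\frac{2}{\Gamma_{n+1}}\,
\psi\Big(\frac{\Gamma_k}{\Gamma_{n+1}}\Big)\Big]^\beta\quad(k\le n),
\qquad y_{N,k}=0\quad(k>n).
\]
Now $y_{N,k}\le\Gamma_k^{-\beta}$, with equality as soon as
$\Gamma_{n+1}\ge2\Gamma_k$. Almost surely $\Gamma_k/k\to1$, so
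$\sum_k\Gamma_k^{-\beta}<\infty$. By dominated convergence,
$y_N\to(\Gamma_k^{-\beta})_{k\ge1}$ in $\ell^1$ almost surely, and the
normalized sequences converge as well. Finally, the points
$\beta^\beta\Gamma_k^{-\beta}$ form a Poisson process with intensity
$x^{-1/\beta-1}dx$, and the factor $\beta^\beta$ cancels on
normalizing.\done

\section*{Appendix}

The large deviation principle (Theorem 2.1 and Remark 2.1 of~\cite{J}) was
not needed above. For completeness we deduce it from Proposition
\ref{var}. The argument is essentially the usual counting
one$^{\cite{DW,J,JR}}$.\medskip

\noindent{\bf Proposition:} {\em In the environment of order $\alpha\ge1$,
let $\mu_N=2^{-N}\sum_\sigma\delta_{H_N(\sigma)/N}$. Almost surely,
$\{\mu_N\}$ satisfies the large deviation principle with speed $N$ and
rate function $I(x)=|x|^\alpha/\alpha$ for $|x|\le x_*$, $I(x)=\infty$
otherwise.}\medskip

\pf For a nonempty open set $\Delta$, the count $2^N\mu_N(\Delta)$ is a
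sum of independent indicators. By (\ref{lap}) and symmetry, its mean is
$\exp(N\sup_\Delta s+o(N))$. So almost surely $\mu_N(\Delta)=0$ eventually
if $\sup_\Delta s<0$, while
$\frac1N\log\mu_N(\Delta)\to\sup_\Delta s-\log2$ if $\sup_\Delta s>0$. Fix
a sample point at which this holds for all open intervals with rational
ends and all sets $\{|x|>q\}$ with $q>0$ rational.

Let $O$ be open and let $x\in O$ with $|x|\le x_*$. A rational interval
$\Delta$ with $x\in\Delta\subset O$ meets $(-x_*,x_*)$, so
$\liminf\frac1N\log\mu_N(O)\ge-I(x)$. This is the lower bound.

Let $C$ be closed and nonempty, and put $r=\min_C|x|$, so that
$\inf_CI=I(r)$. The upper bound is trivial if $r=0$. Otherwise
$C\subset\{|x|>q\}$ for every rational $q\in(0,r)$. If $r>x_*$, taking
$q>x_*$ shows that $\mu_N(C)=0$ eventually. If $r\le x_*$, then
$\limsup\frac1N\log\mu_N(C)\le-I(q)$, and we let $q\uparrow r$.\done

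\begin{thebibliography}{99}
\footnotesize

\bibitem{B}
{\sc Bovier, A.} (2006). {\em Statistical Mechanics of Disordered Systems:
A Mathematical Perspective}. Cambridge University Press.

\bibitem{BK}
{\sc Bovier, A. and Kurkova, I.} (2002). Rigorous results on some simple
spin glass models. arXiv:cond-mat/0206562.

\bibitem{D}
{\sc Derrida, B.} (1981). Random-energy model: an exactly solvable model
of disordered systems. {\em Phys. Rev. B}, {\bf 24}, 2613--2626.

\bibitem{DW}
{\sc Dorlas, T.~C. and Wedagedera, J.~R.} (2001). Large deviations and the
random energy model. {\em Int. J. Mod. Phys. B}, {\bf 15}, 1--15.

\bibitem{J}
{\sc Jana, N.~K.} (2006). Exponential Random Energy Model.
arXiv:math/0602670.

\bibitem{JR}
{\sc Jana, N.~K. and Rao, B.~V.} (2006). Large deviations and random
energy models. arXiv:math/0612836.

\bibitem{Ka}
{\sc Kallenberg, O.} (2002). {\em Foundations of Modern Probability},
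Second Edition. Springer, New York.

\bibitem{K}
{\sc Kistler, N.} (2014). Derrida's random energy models. From spin
glasses to the extremes of correlated random fields. arXiv:1412.0958.

\bibitem{KP}
{\sc Kratz, M.~F. and Picco, P.} (2004). A representation of Gibbs measure
for the random energy model. {\em Ann. Appl. Probab.}, {\bf 14}, 651--677.

\bibitem{LWZ}
{\sc LePage, R., Woodroofe, M. and Zinn, J.} (1981). Convergence to a
stable distribution via order statistics. {\em Ann. Probab.}, {\bf 9},
624--632.

\bibitem{PY}
{\sc Pitman, J. and Yor, M.} (1997). The two-parameter Poisson-Dirichlet
distribution derived from a stable subordinator. {\em Ann. Probab.},
{\bf 25}, 855--900.

\bibitem{T}
{\sc Talagrand, M.} (2003). {\em Spin Glasses: A Challenge for
Mathematicians}. Springer, Berlin.

\end{thebibliography}
\end{document}
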